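# Asymptotically Sharp Sensor and State Counts for Smooth Time-invariant Control under an Unknown Actuator Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many actuator sensors, and how many controller states, are needed to stabilize an exponentially unstable equilibrium for every constant delay in an interval $[\underline D,\overline D]$ of width $\Delta$. The plant is nonlinear, with one input and a stabilizable linearization. The controller may be adaptive and may contain neural operators. It must be time invariant, have finitely many states, and be smooth at a rest state that does not depend on the delay. If $p$ is the growth rate of the linearized plant, then up to an additive constant each count is of order $p\overline D/(1+\log(\overline D/\Delta))$. The leading constant tends to one as $\Delta/\overline D\to0$. The sensor bound holds for every placement of point sensors, and the state bound holds even if the whole actuator profile is measured. Linear controllers attain the two bounds separately, with local exponential stability. For scalar plants we also find the exact asymptotic delay margin when the delay per sensor is long. Parameters with quadratic update laws do not count as states. Hence, for long delays, a controller in this class with only such parameters has no residual-free stability estimate unless $\Delta$ is exponentially small.

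## I. Introduction

This paper gives lower bounds for the control of systems whose actuator delay is unknown but whose actuator state is measured. In this setting, Bhan, Krstic and Shi [1], [2] combine a neural operator predictor with an online delay estimate. Their stability estimate has two residual terms, one from the network error and one from the width of the delay interval. Their controller carries a single internal state, and their application assumes that the input is sensed along an entire inlet pipe. We ask how far the sensing can be reduced, and how many states must be added, if the second residual is to disappear. For smooth time-invariant controllers and local stability, both questions have the same asymptotic answer:

$$\text{sensors}\;\approx\;\text{states}\;\approx\;\frac{p\overline D}{\log(\overline D/\Delta)}.$$

### A. Delay margins and delay-adaptive designs

The update law in [1] comes from Bresch-Pietri and Krstic [3]. The works [1]–[3] give sufficient conditions for stability. The closest necessary condition is due to Middleton and Miller [4]: for the plant $1/(s-p)$, the supremum of the $\overline D$ for which one proper rational controller stabilizes every delay in $[0,\overline D]$ is $2/p$. Achievable margins for other plants are studied in [5], [6]. In these works the controller has no sensor inside the delay line, and we know of no published lower bound that allows such sensors. Our bounds allow any number of them, and they show how the margin decays with the nominal delay. Some restriction on the controller is needed, because periodic controllers tolerate any bounded delay interval [7].

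### B. Exponential sums in robust control

Our lower bounds start from a Poisson integral, as classical design limitations for delay systems do [8]. We then average over the delay. For the sensor bound we remove exponentials one at a time by differentiation, an idea from Nazarov's proof of Turán's lemma [9]. The sharp constant requires a geometric-mean Markov inequality for exponential sums, which is proved in the Appendix. Its polynomial counterparts are due to Arestov [10] and Glazyrina [11]. The matching designs split the delay into parts, in the spirit of chain observers [12].

### C. Notation

We write $I=[\underline D,\overline D]$ with $0<\underline D<\overline D$, and set $\Delta=\overline D-\underline D$ and $D_c=(\underline D+\overline D)/2$. Actuator profiles are bounded Borel functions on $[0,1]$ with the supremum norm. The norm of a tuple is the largest norm of its entries. Logarithms are natural.

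## II. Technical background

### A. Delay-adaptive control

The plant and its actuator state are

$$\dot X(t)=f(X(t),u(0,t)),\qquad u(x,t)=U(t-D(1-x)),\quad x\in[0,1],\tag{1}$$

where $X\in\mathbb R^n$, $U\in\mathbb R$, and the constant $D\in I$ is unknown.

**Assumption 1.** The function $f$ is $C^2$ and $f(0,0)=0$. The pair $A=f_X(0,0)$, $B=f_U(0,0)$ is stabilizable. The largest real part $p$ of an eigenvalue of $A$ is positive.

Assumption 1 is in force throughout. Stabilizability follows from the hypotheses of [1]. We fix an eigenvalue $\lambda$ with $\operatorname{Re}\lambda=p$ and put $d(s)=\det(s\,\mathrm{Id}-A)$.

The controller of [1] has the form

$$U=\kappa\big(\hat{\mathcal P}(X,u,\breve D)(1)\big),\qquad \dot{\breve D}=\gamma\operatorname{Proj}_I\{\breve D,\phi\}.\tag{2}$$

Here $\kappa$ is a delay-free stabilizer, $\hat{\mathcal P}$ approximates the predictor within $\epsilon$, and $\phi=O(|X|^2+\|u\|^2)$. Under linear growth conditions, [1, Theorem 3] bounds $|X(t)|^2$ and $\|u(t)\|_{L^2}^2$ by

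$$\beta(\text{initial size},t)+\alpha_1(\Delta)+\alpha_2(\epsilon),\qquad\beta\in\mathcal{KL},\quad\alpha_1,\alpha_2\in\mathcal K_\infty.\tag{3}$$

### B. Poisson and arcsine averages

Throughout, $\omega$ is a real random variable with density $p/(\pi|i\omega-\lambda|^2)$. If $F$ is entire and $F(s)/(s+1)^N$ is bounded for $\operatorname{Re}s\ge0$, then

$$\log|F(\lambda)|\le\mathbb E\log|F(i\omega)|.\tag{4}$$

Equality holds if, in addition, $F$ has no zero with $\operatorname{Re}s>0$ and $F(s)/s^N\to1$ along the positive real axis. Indeed, the inner factor of $F/(s+1)^N$ is then constant [13, Ch. II]. The Poisson formula also gives

$$\mathbb E\log|\omega|=\log|\lambda|,\qquad\mathbb E\log|i\omega-\lambda|=\log2p,\qquad\mathbb E|\omega|^{1/4}=\frac{\operatorname{Re}(\lambda^{1/4})}{\cos(\pi/8)}.\tag{5}$$

The *arcsine law* on $[-1,1]$ is the law of the cosine of a uniform angle, and we transfer it affinely to other intervals. If $v$ has this law on an interval of length $w$, then $\mathbb E\log|v-a|=\log(w/4)$ for every $a$ in that interval.

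## III. Regular controllers

We consider controllers with a finite-dimensional state $Z$,

$$\dot Z=\mathcal F(X,Z,u(\cdot,t)),\qquad U(t)=\mathcal K(X,Z,u(\cdot,t)),\tag{6}$$

where $\mathcal F$ and $\mathcal K$ do not depend on $D$. Write $\xi=(X,Z,u)$.

**Definition 1.** The controller is *regular* if the following hold.

1. Near $\xi=0$, each of $\mathcal F$ and $\mathcal K$ is a linear map plus $O(\|\xi\|^2)$. The linear maps act on $u$ through finite real measures, and the measure in $\mathcal K$ has no atom at $x=1$.
2. For each $D\in I$, small initial data generate a unique solution on $[0,D]$, whose supremum norm tends to zero with the data.

It *tolerates* $I$ if $\xi=0$ is Lyapunov stable for every $D\in I$.

**Definition 2.** A component of $Z$ is a *filter state* if its right-hand side has a nonzero linear part. Otherwise it is an *adapted parameter*. The number of filter states is $\nu$. The controller uses *$m$ segments* if it reads $u$ only at points $1-\theta_j$, where $0=\theta_0<\dots<\theta_m=1$.

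Thus $m$ segments means $m-1$ interior sensors, and a network that samples the profile with step $dx$ has $m=1/dx$. With $Z=\breve D-\breve D(0)$ and an interior initial estimate, the controller (2) is regular with $\nu=0$. This holds for the exact predictor and for smooth networks that vanish at $(0,0,\breve D(0))$.

With the adapted parameters set to zero and deleted, the linear part of (6) is

$$\dot Z=A_cZ+B_cX+\mathcal Gu,\qquad U=C_cZ+KX+\mathcal Hu.$$

Let $G(z)$ and $H(z)$ be the values of $\mathcal G$ and $\mathcal H$ on the profile $e^{-z(1-x)}$. The *characteristic function* is

$$\chi(s,z)=\det\begin{pmatrix}s\,\mathrm{Id}-A&0&-Be^{-z}\\-B_c&s\,\mathrm{Id}-A_c&-G(z)\\-K&-C_c&1-H(z)\end{pmatrix}.\tag{7}$$

All our lower bounds follow from the condition

$$\chi(s,sD)\ne0\qquad\text{for }\operatorname{Re}s>0,\ D\in I.\tag{8}$$

**Lemma 1.** Suppose a regular controller violates (8) at a delay $D$. Then there are $\rho>0$ and solutions indexed by $J\in\mathbb N$ with the following properties. The adapted parameters start at zero, and $\|\xi(0)\|\to0$ as $J\to\infty$. At time $JD$, the tuple formed by $X$, $u$ and the filter states has norm at least $\rho$. In particular, a regular controller that tolerates $I$ satisfies (8).

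*Proof.* We adapt the standard argument of [14, Section 5.1]. The measure in $\mathcal K$ has small mass near $x=1$, so the linearized loop with bounded additive inputs is solvable by contraction on short time steps. Its solution on $[0,D]$ is bounded by a constant times the size of the data and inputs.

Treat the quadratic remainders as inputs and absorb them using part 2 of Definition 1. This gives $\sup_{[0,D]}\|\xi\|=O(\|\xi(0)\|)$. Hence the nonlinear and linear time-$D$ maps satisfy $T\xi=S\xi+O(\|\xi\|^2)$.

The map $S$ is block triangular. One diagonal block is the identity on the adapted parameters. The other, $S_0$, acts on the subspace where they vanish. A zero $s$ of $\chi(s,sD)$ gives the eigenvalue $e^{sD}$ of $S_0$. So $S$ and $S_0$ have the same spectral radius $r>1$, and $\|S^k\|\le Cr^{3k/2}$.

A spectral point of $S_0$ of modulus $r$ is an approximate eigenvalue. Given $J$, the real or imaginary part of a unit approximate eigenvector is a vector $v$ with

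$$\|S_0^kv\|\le2r^k\quad(k\le J),\qquad\|S_0^Jv\|\ge r^J/4.$$

Let $\xi_0=8\rho r^{-J}v$ and $\xi_{k+1}=T\xi_k$. If $\|\xi_j\|\le24\rho r^{j-J}$ for $j<k\le J$, then

$$\|\xi_k-S^k\xi_0\|\le C'\rho^2\sum_{j<k}r^{3(k-1-j)/2}r^{2(j-J)}\le C''\rho^2r^{2(k-J)}.$$

Choose $\rho$ small, with $C''\rho\le1$. The induction then closes, and $\xi_J$ lies within $\rho$ of $S_0^J\xi_0$, whose norm is at least $2\rho$. ∎

**Lemma 2.** Let $N=n+\nu$. The function $\chi$ is a polynomial of degree at most $N$ in $s$, and $\chi(\lambda,z)=c_\lambda e^{-z}$ for a constant $c_\lambda$. With $m$ segments, $\chi=\sum_{j=0}^ma_j(s)e^{-\theta_jz}$ for polynomials $a_j$. If (8) holds, then $c_\lambda\neq0$ and

$$\mathbb E\log|\chi(i\omega,i\omega D)|=\log|c_\lambda|-pD\qquad(D\in I).\tag{9}$$

*Proof.* The determinant (7) is linear in its last column. Its coefficients in $s$ are therefore Laplace transforms of finite measures on $[0,1]$. With $m$ segments, these measures are supported on the $\theta_j$.

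Replacing $Be^{-z}$ by zero leaves a determinant divisible by $d(s)$. This gives the form of $\chi(\lambda,z)$. The coefficient of $s^N$ is $1-H(z)$, which tends to one as $z\to+\infty$. Under (8), equality thus holds in (4) for $F(s)=\chi(s,sD)$. ∎

## IV. Sensor and state counts

Let $m^*$ be the least number of segments, and $\nu^*$ the least number of filter states, of a regular controller that tolerates $I$. In each minimum the other resource is unrestricted. Put

$$\ell=1+\log(\overline D/\Delta),\qquad L=p\overline D/\ell.$$

**Theorem 1.** Let Assumption 1 hold.

1. There is $C=C(A,B)$ such that, for every $I$, both $m^*$ and $\nu^*$ lie between $L/C-n$ and $CL+1$.
2. For every $\eta>0$ there is $\delta_0=\delta_0(A,B,\eta)>0$ such that $\Delta\le\delta_0\overline D$ implies

$$(1-\eta)L-n\;\le\;m^*,\ \nu^*\;\le\;(1+\eta)L+1.$$

Each upper bound is met by a linear controller that gives local exponential stability for every $D\in I$.

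The leading term depends on the plant only through $p$. For a fixed width $\Delta$, both counts grow like $p\overline D/\log\overline D$. The size of a network and the number of adapted parameters do not enter. We do not claim that one controller attains both minima.

We prove the two lower bounds first, then give the designs, and finally deduce Theorem 1.

### A. Lower bound on sensors

**Theorem 2.** If a regular controller with $m$ segments, placed arbitrarily, satisfies (8), then

$$e^{pD_c/(4m)}\le1.7+\Big(\frac{4m}{|\lambda|\Delta}\Big)^{1/4}.\tag{10}$$

In particular, $m\ge pD_c/(4+\log(\overline D/\Delta))$ and $p\Delta<8m$.

*Proof.* For $0\le r\le m$ define

$$\chi_r=\prod_{j<r}(\partial_z+\theta_j)\,\chi.$$

This function contains only the exponentials $e^{-\theta_jz}$ with $j\ge r$. By Lemma 2, $\chi_r(\lambda,z)=c_\lambda e^{-z}\prod_{j<r}(\theta_j-1)$. Applying (4) to $e^{s\theta_rD}\chi_r(s,sD)$ gives

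$$\mathbb E\log|\chi_r(i\omega,i\omega D)|\ge\log|c_\lambda|-pD+p\theta_rD+\sum_{j<r}\log(1-\theta_j).\tag{11}$$

Now let $D$ have the arcsine law on $I$, independently of $\omega$. Each $\log|\chi_r|$ is jointly integrable, by (11) and the upper bound $C+N\log(1+|\omega|)$. Subtracting (9) and telescoping gives

$$p\theta_rD_c\le\sum_{j<r}\mathbb E\log\frac{|\chi_{j+1}(i\omega,i\omega D)|}{(1-\theta_j)\,|\chi_j(i\omega,i\omega D)|}.\tag{12}$$

Choose the smallest $r\ge1$ with $\theta_r\ge r/m$, which exists because $\theta_m=1$. Then

$$m-j\le m(1-\theta_j)\qquad(j<r).\tag{13}$$

Fix $j<r$ and $\omega$, and put $g(D)=e^{i\omega\theta_jD}\chi_j(i\omega,i\omega D)$. This sum has at most $m-j+1$ exponentials, with frequencies between $0$ and $-(1-\theta_j)\omega$. It is not identically zero for almost every $\omega$, and $|g'/g|=|\omega|\,|\chi_{j+1}/\chi_j|$.

By Lemma 5 in the Appendix, (13) and (5), the $j$th term of (12) is at most

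$$4\,\mathbb E\log\Big[\Big(\frac{4m}{|\lambda|\Delta}\Big)^{1/4}+\Big(\frac{6|\omega|}{|\lambda|}\Big)^{1/4}\Big]\le4\log\Big[\Big(\frac{4m}{|\lambda|\Delta}\Big)^{1/4}+1.7\Big].$$

The last step uses Jensen's inequality, (5), and $6^{1/4}/\cos(\pi/8)<1.7$. The left side of (12) is at least $prD_c/m$, so (10) follows.

Put $t=pD_c/m$. If $t>4$, then (10) gives $e^{t/4}(1-1.7/e)\le(D_c/\Delta)^{1/4}$. Since $1-1.7/e>1/e$, we get $t\le4+\log(\overline D/\Delta)$. This is also true when $t\le4$.

Finally, $p\Delta\ge8m$ would turn (10) into $e\le1.7+2^{-1/4}$, which is false. ∎

### B. Lower bound on states

**Theorem 3.** Let $\sigma=(\overline D/\underline D)^{|\lambda|/p}$. If a regular controller with $\nu$ filter states satisfies (8), then

$$\Delta\le2\sigma4^{\sigma}\,\frac{p\overline D}{|\lambda|}\exp\Big(-\frac{p\sqrt{\underline D\,\overline D}}{n+\nu}\Big).\tag{14}$$

The controller may read the whole profile. The obstruction is that a profile $e^{-i\omega D(1-x)}$ reveals only the product $\omega D$. Once that product is fixed, the loop depends on $\omega$ through a polynomial of degree at most $n+\nu$.

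*Proof.* Let $v=1/D$ have the arcsine law on $[\underline v,\overline v]=[1/\overline D,1/\underline D]$, independently of $\omega$. Then $\mathbb ED=\sqrt{\underline D\,\overline D}$. Put $y=\omega D$. Since $|\chi(\lambda,iy)|=|c_\lambda|$, equation (9) gives

$$p\sqrt{\underline D\,\overline D}=\mathbb E\log\frac{|\chi(\lambda,iy)|}{|\chi(i\omega,iy)|}.\tag{15}$$

Joint integrability follows as in the previous proof.

Fix $y\ne0$. The nonzero polynomial $\chi(\cdot,iy)$ has at most $N$ roots $s_k$. Let $v_k$ be the point of $[\underline v,\overline v]$ nearest to $s_k/(iy)$, and set

$$a=\frac{|\lambda-i\omega|}{|\omega|},\qquad b_k=\frac{\overline v-\underline v}{|v-v_k|}\ge1.$$

We have $a=|\lambda|\,|1/\lambda-1/(i\omega)|\ge p/|\lambda|$. Also $|i\omega-s_k|\ge|y|\,|v-v_k|$ and $|y|\ge|\omega|/\overline v$. Therefore

$$\frac{|\lambda-s_k|}{|i\omega-s_k|}\le1+\frac{\overline D}{\Delta}ab_k\le\Big(1+\frac{|\lambda|\Delta}{p\overline D}\Big)\frac{\overline D}{\Delta}ab_k\le\sigma\frac{\overline D}{\Delta}ab_k.\tag{16}$$

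The right side is at least one. If there are fewer than $N$ roots, we may thus add arbitrary points $v_k$ of the interval to obtain exactly $N$ factors.

Given $y$, the density of $v$ relative to the arcsine law is proportional to $v/|iyv-\lambda|^2$. The derivative of its logarithm with respect to $\log v$ is

$$\frac{|\lambda|^2-\omega^2}{|i\omega-\lambda|^2}.$$

This has modulus at most $|\lambda|/p$, because the Cauchy–Schwarz inequality gives

$$p\,\big||\lambda|^2-\omega^2\big|+2|\lambda|\,\omega\operatorname{Im}\lambda\le|\lambda|(|\lambda|^2+\omega^2).$$

The normalized density is therefore at most $\sigma$. The function $\log b_k$ is nonnegative with arcsine mean $\log4$, so $\mathbb E[\log b_k\mid y]\le\sigma\log4$. By (5), $\mathbb E\log a=\log(2p/|\lambda|)$. Substituting (16) in (15) yields

$$p\sqrt{\underline D\,\overline D}\le N\log\Big(2\sigma4^\sigma\frac{p\overline D}{|\lambda|\Delta}\Big),$$

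which is (14). ∎

**Corollary 1.** There are $C$ and $D_0$, depending only on $A$, with the following property. If $\overline D\ge D_0$ and $\Delta>C\overline De^{-p\overline D/n}$, then every regular controller with $\nu=0$ has the excursions of Lemma 1 in $(X,u)$ for some $D\in I$.

*Proof.* Suppose (8) holds and $\overline D\ge2$. Apply (14) to the subinterval of width $\min\{\Delta,1\}$ that ends at $\overline D$. This gives $\min\{\Delta,1\}\le C\overline De^{-p\overline D/n}$. The right side is below one for large $\overline D$, contradicting the hypothesis. ∎

The excursions have a fixed size, start from arbitrarily small data, and occur arbitrarily late. They exclude a pure $\mathcal{KL}$ estimate for $(X,u)$, although each trajectory may still converge.

For the exact predictor, the growth conditions of [1] give $|U|\le C(|X|+\|u\|_{L^2})$, so the excursions also appear in the norms of (3). On these intervals, $\alpha_1(\Delta)$ therefore cannot be deleted from (3), even at $\epsilon=0$. No other regular choice of network and quadratic update law removes the excursions.

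### C. Matching designs

**Theorem 4.** For each $p'>p$ there are $c,C>0$, depending only on $(A,B,p')$, with the following property. Suppose an integer $m\ge1$ satisfies

$$\Delta\le c\,m\,e^{-p'\underline D/m}.\tag{17}$$

Then each of the following exists and gives local exponential stability for every $D\in I$:

- (a) a linear controller with $m$ equal segments;
- (b) a linear controller with at most $m+C\Delta$ states and finitely many equal segments.

Stability is global if $f$ is linear. By variation of constants, a small error of size $\epsilon$ added to $U$ leaves a local residual $O(\epsilon)$ and no separate term in $\Delta$.

We may assume that $(A,B)$ is controllable, since an uncontrollable block only multiplies $\chi$ by a Hurwitz polynomial. A *design* of degree $N$ on $M$ segments is a function

$$\chi(s,z)=\sum_{j=0}^Ma_j(s)e^{-jz/M}$$

with real polynomials $a_j$ such that $a_0$ is monic of degree $N$, the other $a_j$ have lower degree, and $d$ divides $a_j$ for $j<M$. It *covers* an interval if $\chi(s,sD)\ne0$ whenever $\operatorname{Re}s\ge0$ and $D$ is in that interval.

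**Lemma 3.** Every design is the characteristic function of a linear controller with $M$ equal segments and $N-n$ states. This controller gives local exponential stability at each covered delay. If $\chi$ covers $[h_1,h_2]$, then for each integer $q\ge1$, $\chi(s,z/q)^q$ is a design of degree $qN$ on $qM$ segments that covers $[qh_1,qh_2]$.

*Proof.* Choose coordinates with $\operatorname{adj}(s\,\mathrm{Id}-A)B=(1,s,\dots,s^{n-1})^\top$. With $\nu=N-n$, division by $d$ gives

$$\chi=d(s)\Big(s^\nu+\sum_{i<\nu}s^iR_i(z)\Big)+b(s)e^{-z},\qquad\deg b<n.$$

Each $R_i$ is a linear combination of the $e^{-jz/M}$. Let $\mathcal R_iu$ be the same combination of the readings $u(1-j/M)$, and let $\mathbf b$ be the coefficient row of $b$. Set

$$U=Z_1,\qquad\dot Z_i=Z_{i+1}-\mathcal R_{\nu-i}u\quad(1\le i\le\nu),\qquad Z_{\nu+1}:=-\mathbf bX.$$

Eliminating $X$ and $Z$ in (7) gives $\chi$. For $t>D$, the loop is a retarded differential equation in $(X,Z)$. Such an equation is locally exponentially stable when its linearization has no characteristic root with $\operatorname{Re}s\ge0$ [15]. The last claim follows by expanding the power. ∎

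**Lemma 4.** There is $c_0=c_0(A,p')>0$ such that the following hold for all $h,\delta>0$ and all integers $k\ge1$.

- (a) If $\delta e^{p'h}\le c_0$, a design on one segment covers $[h,h+\delta]$.
- (b) If $\delta\le c_0$ and $(\delta/c_0)^ke^{p'h}\le k!$, a design of degree $n+k$ covers $[h,h+\delta]$.

*Proof.* Let $[\varphi]$ be the remainder of a polynomial $\varphi$ modulo $d$. For a large integer $M$, put

$$\langle\varphi\rangle_j=\frac{[(s+1)^{n+j}\varphi]}{(s+1)^{n+j}},\qquad V(s)=1+\frac{sh}{M}.$$

Since $A$ is cyclic, $r\mapsto\|r(A)\|$ is a norm on polynomials of degree below $n$. Also $[\varphi](A)=\varphi(A)$, and $V(A)^l-e^{hAl/M}\to0$ uniformly for $0\le l\le M$. So there is $C_1=C_1(A,p')$ such that, for $\operatorname{Re}s\ge0$ and large $M$,

$$|\langle\varphi\rangle_j(s)|\le\frac{C_1^{j+1}\|\varphi(A)\|}{|s+1|^{j+1}},\qquad\|V(A)^l\|\le C_1e^{p'h}\quad(0\le l\le M).\tag{18}$$

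(a) Let $\psi=1+\langle V^M\rangle_0(e^{-z}-V^{-M})$. Up to a constant factor, $(s+1)^nV^M\psi$ is a design on one segment. On the closed right half-plane, $|e^{-sD}-e^{-sh}|\le|s|\delta$ for $D\in[h,h+\delta]$, and $|e^{-sh}-V^{-M}|/|s+1|\to0$ uniformly. Hence

$$|\psi(s,sD)-1|\le C_1^2e^{p'h}(\delta+o(1))<1$$

for small $c_0$ and large $M$.

(b) Let $W=V(s)e^{-z/M}$ with $M>k$. Taylor's formula at $W=1$ reads

$$W^M=\sum_{j<k}\binom Mj(W-1)^j+(W-1)^k\sum_{l=0}^{M-k}\binom{M-1-l}{k-1}W^l.$$

The weights in the last sum add up to $\binom Mk$. Define

$$\psi=1+\sum_{j=1}^{k-1}\binom Mj(W-1)^j\langle1\rangle_j+(W-1)^k\sum_{l=0}^{M-k}\binom{M-1-l}{k-1}\langle V^l\rangle_k\,e^{-lz/M}.$$

Then $\chi=(s+1)^{n+k}\psi$ is a polynomial in $s$ and $e^{-z/M}$, of degree at most $M$ in the latter. All its terms except $(s+1)^{n+k}$ have degree below $n+k$ in $s$. By Taylor's formula,

$$\chi\equiv(s+1)^{n+k}V^Me^{-z}\pmod d.$$

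So $\chi$ is a design of degree $n+k$.

Let $z=sD$ with $\operatorname{Re}s\ge0$ and $D\in[h,h+\delta]$, and put $\tau=M|W-1|/|s+1|$. From (18) and $\binom Mj\le M^j/j!$,

$$|\psi-1|\le\frac{C_1}{|s+1|}\Big(e^{C_1\tau}-1+C_1e^{p'h}\frac{(C_1\tau)^k}{k!}\Big).$$

We always have $\tau\le D+h$. Thus $|\psi-1|<1$ outside a disc whose radius does not depend on $M$. Inside that disc, $M(W-1)\to s(h-D)$ uniformly, so $\tau\le2\delta$ for large $M$. There the hypotheses give

$$|\psi-1|\le C_1(e^{2C_1c_0}-1)+C_1^2(2C_1c_0)^k.$$

This is below one for a choice of $c_0$ independent of $h$ and $k$. ∎

*Proof of Theorem 4.* Take $c=c_0/e$. For (a), apply Lemma 4(a) with $h=\underline D/m$ and $\delta=\Delta/m$, and then Lemma 3 with $q=m$.

For (b), let $q=\lceil\Delta/c_0\rceil$, $k=\lceil m/q\rceil$, $h=\underline D/q$ and $\delta=\Delta/q\le c_0$. Since $qk\ge m$, condition (17) also holds with $qk$ in place of $m$. Hence

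$$(\delta/c_0)^ke^{p'h}\le(k/e)^k\le k!.$$

Lemmas 4(b) and 3 give a controller whose number of states is

$$q(n+k)-n\le m+(q-1)(n+1)\le m+(n+1)\Delta/c_0.\qquad∎$$

*Proof of Theorem 1.* By Lemma 1 and Theorem 2, $m^*\ge pD_c/(\ell+3)$. When $\Delta/\overline D$ is small, $\sigma$ is close to one, and Theorem 3 gives $n+\nu^*\ge p\underline D/(\ell+2)$. These prove the lower bounds in part 2.

Take $\delta_0<1$ valid for $\eta=1/2$. Any interval with $\Delta>\delta_0\overline D$ contains $[(1-\delta_0)\overline D,\overline D]$, and $L\le p\overline D$. This proves the lower bounds in part 1.

For the upper bounds, let $a>p'>p$ and $m=\lceil a\overline D/\ell\rceil$. Since $\Delta=\overline De^{1-\ell}$,

$$\frac\Delta me^{p'\underline D/m}\le\frac\ell a\,e^{1-(1-p'/a)\ell}.$$

For a large fixed $a$, this gives (17) for all $\ell\ge1$. For $p<p'<a<(1+\eta)p$, it gives (17) for all large $\ell$. Finally, $\Delta/L=\ell e^{1-\ell}/p$ is bounded and tends to zero as $\ell\to\infty$. Theorem 4 now gives both parts. ∎

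## V. Examples

### A. Scalar plants

For scalar plants the constant $4$ in (10) is exact.

**Theorem 5.** Let Assumption 1 hold with $n=1$. Let $\Delta_m(D_c)$ be the supremum of the widths of intervals centered at $D_c$ that a regular controller with $m$ arbitrarily placed segments can tolerate. Then, uniformly in $m$,

$$\Delta_m(D_c)=(1+o(1))\,\frac{4m}{p}\,e^{-pD_c/m}\qquad\text{as }pD_c/m\to\infty.$$

Linear controllers with equal segments attain this asymptotic value.

For example, one sensor at the middle of a long pipe raises the margin from about $(4/p)e^{-pD_c}$ to about $(8/p)e^{-pD_c/2}$.

*Proof.* The upper bound follows from (10). For the lower bound, rescale time so that $p=1$, and put $h=D_c/m$. The design uses a slit-domain map, an idea from gain margin optimization [16]. Fix $\eta\in(0,1)$ and, with $V=1+sh/M$, let

$$\varphi(s)=\frac{1-\eta}{(s+\eta)(1+\eta s)},\qquad Q_M=s\varphi V^{-M},\qquad w_M=\frac{2Q_M(1)}{1+Q_M(1)^2},$$

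$$\psi=1+Q_M^2+\frac{2\varphi}{w_M}\big(e^{-z}-V^{-M}\big).$$

The part of $\psi$ that does not depend on $z$ vanishes at $s=1$. Clearing the Hurwitz denominators therefore gives a design on one segment.

Let $Q=s\varphi e^{-sh}$ and $w=2Q(1)/(1+Q(1)^2)$. As $M\to\infty$, $\psi(s,sD)$ converges, uniformly for $\operatorname{Re}s\ge0$ and $D>0$, to

$$1+Q^2+\frac{2\varphi}{w}\big(e^{-sD}-e^{-sh}\big).$$

Let $h>1$ and $D=h+\tau w$ with $|\tau|\le1$. Since $|s^2\varphi|\le1/\eta$, Taylor's formula shows that the limit is within $w/\eta$ of $1-2\tau Q+Q^2$. This quadratic in $Q$ has both roots on the unit circle, and $|Q|\le1-\eta$. Its modulus is thus at least $\eta^2$.

For large $h$ we have $w<\eta^3$, so the design covers $[h-w,h+w]$ when $M$ is large. Moreover $w\sim2\varphi(1)e^{-h}$ as $h\to\infty$. Apply Lemma 3 with $q=m$ and let $\eta\to0$. ∎

For intervals that reach down toward zero, the constant remains open. The controllers of [4] give designs on one segment, so Lemma 3 covers every $I$ with $\overline D<2m/p$. Theorem 2 excludes $\Delta\ge8m/p$ for every placement.

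### B. The activator/repressor system

The plant simulated in [1] is

$$\dot x_1=-x_1+\frac{300x_1^2+0.04}{1+x_1^2+x_2^2}+U(t-D),\qquad\dot x_2=-\frac{x_2}{2}+\frac{300x_1^2+0.004}{1+x_1^2}.$$

At its equilibrium near $(0.0939,5.2525)$,

$$A\approx\begin{pmatrix}0.970&-0.0345\\55.4&-0.5\end{pmatrix},\qquad\lambda\approx0.235+1.170i.$$

Evaluating (10) and (14) gives the following necessary counts.

| Delay interval | Segments, at least | Filter states, at least |
|---|---|---|
| $[1,2]$ | 1 | 0 |
| $[40,41]$ | 2 | 1 |
| $[100,101]$ | 5 | 3 |

The bounds impose nothing near the delay $D=1$ used in [1]. On $[40,41]$, where the relative uncertainty is only $2.5\%$, no regular controller of the form (2) tolerates the interval.

## VI. Conclusion

For regular controllers, the numbers of actuator sensors and of filter states needed to tolerate an unknown delay obey the same law, with a sharp leading constant when the relative uncertainty is small. Parameters with quadratic update laws reduce neither count. This shows why the delay-interval residual in [1] is unavoidable for that architecture at long delays, unless the interval is exponentially narrow.

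Three questions remain open: the best constant for wide intervals, the tradeoff when sensors and states are limited together, and whether the same counts suffice for semi-global stabilization of nonlinear plants.

## Appendix A. A Markov inequality for exponential sums

**Lemma 5.** Let $k\ge1$ and $\Lambda>0$. Let $g(x)=\sum_{j=0}^kc_je^{i\gamma_jx}\not\equiv0$, with all $\gamma_j$ in $[0,\Lambda]$ or all in $[-\Lambda,0]$. If $x$ has the arcsine law on an interval of length $\Delta$, then

$$\mathbb E\log\Big|\frac{g'(x)}{g(x)}\Big|\le4\log\Big[\Big(\frac{4k}\Delta\Big)^{1/4}+(6\Lambda)^{1/4}\Big].$$

*Proof.* By an affine change of variable and conjugation, assume that the interval is $[-1,1]$ and that $\gamma_j\ge0$. Let $\gamma_-\le\gamma_+$ be the extreme frequencies that occur. Put

$$\Lambda_0=\gamma_+-\gamma_-,\qquad\bar\gamma=\frac{\gamma_++\gamma_-}2,\qquad\varphi=\frac{g'}g-i\bar\gamma.$$

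Then $\varphi(z)\to\mp i\Lambda_0/2$ as $\operatorname{Im}z\to\pm\infty$, uniformly in $\operatorname{Re}z$.

*Step 1: zeros in a strip.* This count is classical [17]. Take $R\ge2$ such that $g$ has no zero on the lines $\operatorname{Re}z=\pm R$. On either line, $\operatorname{Re}\varphi$ is the derivative of $\arg g$ with respect to $y=\operatorname{Im}z$.

For almost every $\alpha\in[0,\pi)$, the function $\operatorname{Im}(e^{-i\alpha}g(\pm R+iy))$ is a nonzero real combination of at most $k+1$ real exponentials. By Rolle's theorem it has at most $k$ zeros. Integrating this count over $\alpha$ gives the total variation of $\arg g$, so

$$\int_{\mathbb R}|\operatorname{Re}\varphi(\pm R+iy)|\,dy\le\pi k.$$

Let $z_1,\dots,z_J$ be the zeros of $g$ in $|\operatorname{Re}z|<R$, with multiplicity. The argument principle on tall rectangles gives $J\le k+R\Lambda_0/\pi$.

*Step 2: the remainder.* Put $S(z)=\sum_l1/(z-z_l)$ and $r=\varphi-S$. The function $r$ is bounded and analytic on the closed strip. On each boundary line, $\int|\operatorname{Re}r|\,dy\le\pi(k+J)$. The Schwarz formula for the strip gives

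$$r(z)=\frac1{4R}\int_{\mathbb R}\Big[\operatorname{Re}r(R+iy)\cot\frac{\pi(R+iy-z)}{4R}+\operatorname{Re}r(-R+iy)\cot\frac{\pi(R-iy+z)}{4R}\Big]dy.$$

There is no additive imaginary constant, because each side has opposite limits at $\pm i\infty$.

Now $|\cot(a+ib)|\le\max\{1,|\cot a|\}$. For $z\in[-1,1]$, one kernel is therefore bounded by $1$ and the other by $\cot(\pi/8)$. Hence $|r|\le3(k+J)/R\le6k/R+\Lambda_0$ there. Since $\bar\gamma+\Lambda_0\le3\Lambda/2$,

$$|g'/g|\le|S|+E\quad\text{on }[-1,1],\qquad E=\frac{6k}R+\frac{3\Lambda}2.$$

*Step 3: the geometric mean.* Write $x=(\zeta+\zeta^{-1})/2$ with $\zeta$ uniform on the unit circle. Write $z_l=(a_l+a_l^{-1})/2$ with $0<|a_l|\le1$. The functions

$$h(\zeta)=\sum_l\frac{1+a_l\zeta}{1-a_l\zeta},\qquad W(\zeta)=h(\zeta)+\overline{h(\bar\zeta)}$$

are analytic with nonnegative real part in the unit disc, and $W(0)=2J$. On the circle, $h(\zeta)-h(\bar\zeta)=-(\zeta-\bar\zeta)S(x)$.

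Numbers $w_1,w_2$ with nonnegative real parts satisfy $|w_1-w_2|\le|w_1+\bar w_2|$. Thus $|1-\zeta^2|\,|S|\le|W|$, and

$$|1-\zeta^2|\,|g'/g|\le|W|+E|1-\zeta^2|\le\Big|\sqrt W+\sqrt{E(1-\zeta^2)}\Big|^2.$$

The last inequality holds because both square roots lie in the sector $|\arg|\le\pi/4$. Their sum has positive real part in the disc, so it is outer [13, Ch. II]. Since $\mathbb E\log|1-\zeta^2|=0$,

$$\mathbb E\log|g'/g|\le2\log\big(\sqrt{2J}+\sqrt E\big).$$

*Step 4: choice of $R$.* Insert the bound on $J$, and let $R$ tend to $2+3\sqrt{k/\Lambda}$ through admissible values. By subadditivity of the square root, the resulting bound on $\sqrt{2J}+\sqrt E$ is at most

$$\sqrt{2k}+\Big(\sqrt{6/\pi}+\sqrt2\Big)(k\Lambda)^{1/4}+\Big(\sqrt{4/\pi}+\sqrt{3/2}\Big)\sqrt\Lambda\le\big((2k)^{1/4}+(6\Lambda)^{1/4}\big)^2.$$

This is the claim for $\Delta=2$. ∎
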